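# Bayesian Learning Can Be Slow on Networks of Small Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly $N$ Bayesian agents learn a common mean by repeatedly announcing their estimates on an undirected network of diameter $D$. Each agent starts from one independent Gaussian measurement of unit variance. It is known that $D$ rounds suffice on trees and $2ND$ rounds suffice in general. We show that a small diameter does not ensure even approximate learning. On some networks of diameter at most 16, every agent's variance stays an arbitrarily large constant factor above the optimum for $\Omega(N^{1/3})$ rounds. Conversely, every network reaches relative error $\varepsilon$ in $O(\sqrt{ND}\log(1/\varepsilon))$ rounds. For $D\ge N^{1/3}$ and fixed $\varepsilon$, this is optimal up to a factor $\sqrt{\log N}$. We also show that the worst-case time to exact agreement is $\Theta(ND)$ for all $16\le D\le N$.

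## 1 Introduction

Take a group of agents who each hold a noisy measurement of the same quantity and can talk only to their neighbors. Specifically, agent $v$ observes $S_v\sim\mathsf N(\theta,1)$. In every round it announces its posterior mean for $\theta$ and updates by Bayes' rule on what it hears. The agents might be sensors fusing readings, or forecasters reading one another's reports. They eventually agree on the average of all the measurements [5]. Mossel, Olsman and Tamuz [9] proved that this takes at most $2ND$ rounds, and asked whether the bound can be improved.

Exact agreement is a demanding goal, since most of the rounds could be spent removing a negligible error. A statistician would settle for a variance within a constant factor of the optimum. Agents who follow a coordinated protocol can average their measurements in $2D$ rounds. Do Bayesian agents also become accurate in a time comparable to the diameter?

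They need not. Learning can take polynomially many rounds on a network of constant diameter. Our agents have perfect memory, know the network, and receive independent and identically distributed signals. The delay comes from the graph alone.

**Contributions.** Our results are as follows.

1. We construct networks on which no agent comes within a given constant factor of the optimal variance for $\Omega(\min\{DN^{1/3},\sqrt{ND/\log N}\})$ rounds.
2. We prove an $O(\sqrt{ND}\log(1/\varepsilon))$ upper bound for all networks. It is tight up to constants when $5\log N\le\log(1/\varepsilon)\le\sqrt{D^3/N}$.
3. We settle the question of [9] at every diameter $D\ge16$: their bound cannot be improved by more than a constant factor.

We do not determine the exponent for approximate learning when $D\ll N^{1/3}$. At constant diameter it lies between $1/3$ and $1/2$.

### 1.1 Related Work

**Gaussian learning on networks.** DeMarzo, Vayanos and Zwiebel [5] proved that this process aggregates all information in finite time. The closest work is [9]. Besides the $2ND$ bound, it proves convergence in $D$ rounds on trees and distance-transitive graphs, by showing that each agent averages the signals in a ball around itself. We use that idea to control the first phase of our construction. On the basis of simulations, [9] conjectures that $O(N)$ rounds always suffice (Conjecture 5.1). It also asks whether $O(N/d^*)$ rounds suffice at minimum degree $d^*$ (Open Problem 5.2).

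**Other models of aggregation.** Geanakoplos and Polemarchakis [6] showed that two Bayesians can take arbitrarily long to agree, and Aaronson [1] bounded the length of approximate agreement. Both allow general information structures. Dasaratha and He [4] showed that confounding can make Gaussian learning inefficient when agents act once, in sequence. Kearns, Roth and Ryu [8] and Bateni et al. [3] study learners who pass predictions along a directed acyclic graph. In our setting every edge carries messages in both directions forever, so an agent who notices a confounder can always report it. Hązła et al. [7] prove computational hardness for discrete signals, whereas Gaussian updates are easy to compute.

**Distributed optimization.** Tridiagonal quadratics are the classical hard instances for first-order methods [10]. Arjevani and Shamir [2] and Scaman et al. [11] divide such an instance among machines to bound the number of communication rounds. Our argument also ends with a tridiagonal problem. However, we cannot choose the agents' data, so the network must assemble this problem out of independent signals.

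## 2 Mathematical model

Let $G$ be a connected undirected graph with vertex set $V$ and $n=|V|$. Write $d(\cdot,\cdot)$ for distance and $B(v,t)$ for the ball of radius $t$ around $v$. The signals $S_v\sim\mathsf N(\theta,1)$ are independent given $\theta$, and the prior on $\theta$ is flat, as in [9]. At time $t$, agent $v$ announces
$$X_v(t)=\mathbb E\big[\theta\mid S_v,\ \{X_x(t'):x\sim v,\ t'<t\}\big].$$

These estimates are linear in the signals, so we work with coefficient vectors in $\mathbb R^V$. We identify each vertex and each set of vertices with its indicator vector. Define
$$I_v(0)=\operatorname{span}\{v\},\qquad u_v(t)=\operatorname{Proj}_{I_v(t)}\mathbf 1,\qquad I_v(t+1)=I_v(t)+\operatorname{span}\{u_x(t):x\sim v\}.\tag{1}$$
We say that $v$ *knows* the vectors in $I_v(t)$ at time $t$. Its *residual* is $r_v(t)=\mathbf 1-u_v(t)$. The posterior mean is the best linear unbiased estimator available to the agent [9, Section II.A]. Hence
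$$X_v(t)=\frac{\langle u_v(t),S\rangle}{\|u_v(t)\|^2},\qquad \operatorname{Var}X_v(t)=\frac1{n-\|r_v(t)\|^2}.\tag{2}$$

**Objectives.** The optimal variance is $1/n$. For $\varepsilon\ge0$, let $T_\varepsilon(G)$ be the first time at which every agent has variance at most $(1+\varepsilon)/n$. Let $T_\varepsilon(N,D)$ be its maximum over connected graphs with at most $N$ vertices and diameter at most $D$. Theorem 2.4 of [9] states that $T_0(N,D)\le2ND$.

## 3 An upper bound for all networks

The disagreements across an edge at different times are orthogonal. The time averages of neighboring agents are therefore very close, which gives the following bound. Appendix B has the proof.

**Theorem 3.1.** For all $N$, $D$ and $\varepsilon>0$,
$$T_\varepsilon(N,D)\le\big\lceil4\sqrt{ND}\,\big\rceil\,\big\lceil\log_4(1+1/\varepsilon)\big\rceil .$$

## 4 Comparison with earlier bounds

Table 1 compares Theorem 3.1 and the lower bounds of Section 5 with the bounds in [9]. For reference, summing the signals up a breadth-first tree and broadcasting the total meets every goal in the table within $2D$ rounds.

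| Goal | Bounds from [9] | Lower bound here | Best upper bound |
|---|---|---|---|
| Fixed $\varepsilon$, constant $D\ge16$ | $1$ to $N$ | $N^{1/3}$ | $N^{1/2}$ |
| Fixed $\varepsilon$, $D\ge N^{1/3}$ | $D$ to $ND$ | $\sqrt{ND/\log N}$ | $\sqrt{ND}$ |
| $5\log N\le\log\frac1\varepsilon\le\sqrt{D^3/N}$ | $D$ to $ND$ | $\sqrt{ND}\log\frac1\varepsilon$ | $\sqrt{ND}\log\frac1\varepsilon$ |
| $\varepsilon=0$, $16\le D\le N$ | $D$ to $ND$ | $ND$ | $ND$ |

**Table 1.** Worst-case numbers of rounds, up to constant factors.

## 5 Worst-Case Lower Bounds

### 5.1 Constant accuracy

Our first lower bound holds for every agent in the network simultaneously.

**Theorem 5.1.** For each $\kappa>1$ there is $c_\kappa>0$ such that the following holds for all sufficiently large $N$ and all $16\le D\le N$. Some connected graph with $n\le N$ vertices and diameter at most $D$ satisfies
$$\operatorname{Var}X_v(t)\ge\frac\kappa n\qquad\text{for all }v\text{ and all }t\le c_\kappa\min\Big\{DN^{1/3},\sqrt{ND/\log N}\Big\}.$$

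### 5.2 High accuracy and exact agreement

**Theorem 5.2.** There is $c>0$ such that the following holds for all sufficiently large $N$, all $16\le D\le N$ and all $0<\varepsilon\le N^{-5}$. With $\Lambda=\log(1/\varepsilon)$,
$$T_\varepsilon(N,D)\ge c\min\big\{\sqrt{ND}\,\Lambda,\ D(N\Lambda^2)^{1/3},\ ND\big\}.$$

The first term is the smallest when $\Lambda\le\sqrt{D^3/N}$, and it then matches Theorem 3.1. Taking $\Lambda=N$ and using $T_0\ge T_\varepsilon$ gives the exact agreement time.

**Corollary 5.3.** $T_0(N,D)=\Theta(ND)$, uniformly over $16\le D\le N$.

Thus the $O(N)$ bound conjectured in [9] fails as soon as the diameter is allowed to grow, however slowly. This also answers their Open Problem 5.2 negatively.

### 5.3 The hard networks

Both theorems come from one family of graphs. It consists of $m$ identical *sides* that meet only at two *relays*. In a first phase, each relay learns many linear combinations of the signals in each side. The directions it fails to learn include a long chain. At the end of the chain sits a large group of signals, which the relay cannot separate from the other relay's signal.

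Every path between the relays crosses an agent fixed by the symmetry that exchanges them. That agent must weight the two relays equally, and it can correct the residual on only one of the $m$ sides. Each round trip then acts like one step of a tridiagonal iteration with condition number of order $m$.

**Proposition 5.4.** Let $m\ge2$, $L\ge4$ and $k,q,\omega\ge1$ be integers, and let $p\ge0$ be even. Put
$$\Sigma=(q+2)2^p-2,\qquad R=q2^p-\tfrac23(2^p-1),\qquad W=\omega\Sigma,$$
and assume $\Sigma/\omega\le\sqrt m$. There is a connected graph of diameter at most $4L$ with
$$n\le(m+2)W+C_q\,m\big((k+p)L+\sqrt m\big)$$
vertices, where $C_q$ depends only on $q$, that has the following property. For every integer $J\ge0$ with $84J<(L-3)k$, every agent $v$ and every $t\le2LJ$,
$$\|r_v(t)\|^2\ge\frac{(m-1)^2R^2}{(m+1)\Sigma/\omega+600\,m(J+1)e^{504J/\sqrt m}}.\tag{3}$$

We prove the proposition and both theorems in Appendix C.

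## 6 Discussion and Future Work

**The exponent at small diameter.** To delay learning for $J$ round trips, we use about $J^2$ sides with at least $J$ agents each. This accounts for the exponent $1/3$. Closing the gap with Theorem 3.1 requires either a smaller construction or a better upper bound.

**Restricted networks.** Our graphs are highly symmetric, and the relays have large degree. It would be interesting to know whether approximate learning can be polynomially slow on graphs of bounded degree and logarithmic diameter.

## References

[1] S. Aaronson. The complexity of agreement. *STOC*, 2005.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[3] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026.

[4] K. Dasaratha and K. He. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116.

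[5] P. DeMarzo, D. Vayanos and J. Zwiebel. Persuasion bias, social influence, and unidimensional opinions. *Quarterly Journal of Economics*, 118:909–968, 2003.

[6] J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 28:192–200, 1982.

[7] J. Hązła, A. Jadbabaie, E. Mossel and M. A. Rahimian. Reasoning in Bayesian opinion exchange networks is PSPACE-hard. *COLT*, 2019.

[8] M. Kearns, A. Roth and E. Ryu. Networked information aggregation via machine learning. Preprint, 2025.

[9] E. Mossel, N. Olsman and O. Tamuz. Efficient Bayesian learning in social networks with Gaussian estimators. *Allerton*, 2016. arXiv:1002.0747.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

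## A Properties of the model in Section 2

It is convenient to allow positive integer weights $w(v)$, and to run (1) with the inner product $\langle f,g\rangle=\sum_vw(v)f(v)g(v)$. We call $\langle f,Y\rangle$ the *mass* of $f$ on a set $Y$.

**Lemma A.1.** Replace each vertex $v$ of a weighted graph by a clique $K_v$ of $w(v)$ unit-weight vertices, and join the cliques of adjacent vertices completely. Identify $\mathbb R^V$ with the vectors that are constant on each clique. Then $u_x(t)=u_v(t)$ for all $x\in K_v$ and $t\ge1$.

*Proof.* Let $O_v$ consist of the vectors that are supported on the cliques of $B(v,1)$ and sum to zero on each clique. Then $I_x(1)=I_v(1)\oplus O_v$, and $O_v$ is orthogonal to $\mathbb R^V$. By induction, $I_x(t)=I_v(t)\oplus O_v$ for all $t\ge1$. The projections of $\mathbf 1$ therefore agree. ∎

Call $v$ *exact* at time $t$ if $u_v(t)=B(v,t)$. Every vertex is exact at times 0 and 1. The following facts come from (1), either directly or by induction on $t$.

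- **(F1)** Vectors in $I_v(t)$ are supported on $B(v,t)$. Hence $v$ is exact at time $t$ if it knows $B(v,t)$.
- **(F2)** If $f\in I_v(t)$, then $\langle u_v(t),f\rangle=\langle\mathbf 1,f\rangle$. Also $\|r_x(t+d(v,x))\|\le\|r_v(t)\|$ for all $v,x$.
- **(F3)** A weight-preserving automorphism $\sigma$ satisfies $u_{\sigma v}(t)=\sigma u_v(t)$.
- **(F4)** Let $v\in Y\subseteq V$, and let $\partial Y$ be the set of vertices outside $Y$ with a neighbor in $Y$. Then
$$I_v(t)\subseteq\mathbb R^Y+\operatorname{span}\{u_x(t'):x\in\partial Y,\ t'\le t-d(v,x)\}.$$

A *wire* is a shortest path whose interior vertices have degree two.

**Lemma A.2.** If $x_0,\dots,x_j$ is a wire, then $x_0$ knows $x_j$ at time $j$.

*Proof.* We use induction on $j$, the cases $j\le1$ being clear. The vertex $x_1$ knows $x_j$ at time $j-1$, so $u_{x_1}(j-1)$ equals 1 at $x_j$. By (F4), this vector is a combination of $x_j$, of $x_1,\dots,x_{j-1}$, and of the $u_{x_0}(t)$ with $t\le j-2$. All of these except $x_j$ are known to $x_0$ and vanish at $x_j$. ∎

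Messages that cross on a wire could in principle block one another. The next two lemmas rule this out when the ends are exact.

**Lemma A.3.** Let $I$ be spanned by some single vertices, by disjoint sets $Y_1,Y_2,\dots$, and by disjoint sets $Z_1,Z_2,\dots$. Then $\operatorname{Proj}_I\mathbf 1$ is positive on $\bigcup_iY_i\setminus\bigcup_jZ_j$.

*Proof.* The projection equals 1 at the single vertices, so we may delete them. For any other vertex $z$, let $i(z)$ and $j(z)$ index the sets containing it, with index 0 if there is none. The projection has the form $z\mapsto a_{i(z)}+1-b_{j(z)}$. Here $a_0=0$, $b_0=1$, and the other coefficients minimize $\sum_zw(z)(b_{j(z)}-a_{i(z)})^2$.

Clipping the coefficients to $[0,1]$ does not increase this sum, so we may take them in $[0,1]$. By first-order optimality, $a_i$ is the weighted average of $b_{j(z)}$ over $z\in Y_i$. If some $z\in Y_i$ has $j(z)=0$, then $a_i>0$, and $a_i$ is the value of the projection at $z$. ∎

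**Lemma A.4.** Let $x_0,\dots,x_L$ be a wire with $L\ge2$. Suppose $x_0$ is exact through time $t_0$ and $x_L$ is exact through time $t_1$. Suppose also that there are vertices $z_0,z_1$ with
$$d(z_0,x_L)-L=d(z_0,x_0)\ge t_0,\qquad d(z_1,x_0)-L=d(z_1,x_L)\ge t_1 .$$
Then at each time $t\le\min\{t_0+2,t_1+L\}$, the vertex $x_0$ knows $B(x_L,\rho)$ for all $0\le\rho\le t-L$.

*Proof.* Let $E_i(t)$ be the span of the vertices $x_j$ with $|j-i|\le t$, the balls $B(x_0,\rho)$ with $\rho\le t-i$, and the balls $B(x_L,\rho)$ with $\rho\le t-L+i$. We show by induction on $t$ that $I_{x_i}(t)=E_i(t)$ whenever $0<i<L$ and $t\le\min\{t_0+i,t_1+L-i\}$. This is clear for $t=0$.

The space $E_i(t+1)$ has one new generator from each direction. Let $g$ be the one from the direction of $x_L$. It is $x_{i+t+1}$ if $i+t+1\le L$, and otherwise it is $B(x_L,\rho)$ with $\rho=t+1-L+i$. By symmetry it suffices to show that
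$$u_{x_{i+1}}(t)\in E_i(t)+cg\quad\text{for some }c\ne0.\tag{4}$$

If $i+1=L$, this follows from exactness. Otherwise $u_{x_{i+1}}(t)\in E_{i+1}(t)\subseteq E_i(t)+\mathbb Rg$. Vectors in $E_i(t)$ vanish outside $B(x_i,t)$. So it is enough to find $z\notin B(x_i,t)$ at which $u_{x_{i+1}}(t)$ is nonzero.

If $g$ is a vertex, take $z=g$, which $x_{i+1}$ knows. Otherwise take the vertex $z$ at distance $\rho$ from $x_L$ on a shortest path to $z_1$. Then $d(z,x_0)=t+1+i$. Thus $z\notin B(x_i,t)$, and $z$ lies in none of the balls around $x_0$ that generate $E_{i+1}(t)$. Lemma A.3, applied to the two families of spheres, shows that $u_{x_{i+1}}(t)$ is positive at $z$.

This completes the induction. The same argument proves (4) for $i=0$ and $t\le\min\{t_0+1,t_1+L-1\}$. In that case the only balls around $x_0$ involved have radius at most $t-1\le t_0$, and $x_0$ knows them. So $x_0$ learns each successive generator $g$. ∎

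## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $e_v(t)=\|r_v(t)\|^2$ and $e(t)=\max_ve_v(t)$. Fix an edge $vx$ and put $\delta_t=r_v(t)-r_x(t)=u_x(t)-u_v(t)$. Both endpoints know $\delta_t$ at all later times, so it is orthogonal to their later residuals. The vectors $\delta_t$ are therefore pairwise orthogonal.

For $y\in\{v,x\}$, Pythagoras' theorem gives $\|r_y(t)-r_v(t+1)\|^2=e_y(t)-e_v(t+1)$. Hence $\|\delta_t\|^2\le2\,(e_v(t)+e_x(t)-2e_v(t+1))$. Exchanging $v$ and $x$ and averaging the two bounds gives
$$\|\delta_t\|^2\le2\big(e_v(t)+e_x(t)-e_v(t+1)-e_x(t+1)\big).$$
Let $\bar r_v$ be the average of $r_v(t)$ over $t_0\le t<t_0+T$. By orthogonality and telescoping,
$$\|\bar r_v-\bar r_x\|^2\le4e(t_0)/T^2 .$$

Now fix $v$ and a breadth-first tree rooted at $v$. Every agent $z$ knows itself, so $\bar r_z(z)=0$. The Cauchy–Schwarz inequality along the tree paths gives
$$\|\bar r_v\|^2=\sum_z\big(\bar r_v(z)-\bar r_z(z)\big)^2\le D\sum_{\text{tree edges }xy}\|\bar r_x-\bar r_y\|^2\le\frac{4ND}{T^2}\,e(t_0).$$

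Agent $v$ knows $\mathbf 1-\bar r_v$ at time $t_0+T$, so $e_v(t_0+T)\le\|\bar r_v\|^2$. With $T=\lceil4\sqrt{ND}\rceil$ we obtain $e(jT)\le4^{-j}n$ for all $j\ge0$. By (2), it suffices to have $4^{-j}\le\varepsilon/(1+\varepsilon)$. ∎

## C Proofs for Section 5

### C.1 The construction

By Lemma A.1, it is enough to build a weighted graph whose total weight obeys the bound on $n$. The graph has two relays $\alpha,\beta$ and $m$ identical sides. We describe one side.

**General form.** A side has a *hub* $h$, joined to each relay by a path of length $L$. The hub is also adjacent to a set of vertices called *ports*. The remaining vertices are divided into *stems*. A stem consists of a vertex called its *root* and up to two paths called *rays*. The first vertex of a ray is its *head*. There are three kinds of stem.

- A *link* has no ray.
- A *tail* has one ray. It has $L-1$ vertices if the tail is *long* and $L-2$ if the tail is *short*.
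- A *bridge* has two rays of $L$ vertices each. The last vertex of its $\alpha$-ray is adjacent to $\alpha$, and the last vertex of its $\beta$-ray is adjacent to $\beta$.

To *attach* a port to a stem is to join it to the root and to all heads of that stem. Roots have no other edges.

**Tails.** For $0\le i<k$ there are two short tails, which form the one-element sets $\mathcal X_i^+$ and $\mathcal X_i^-$. There are long tails $a,\bar a$ and short tails $b,\bar b$, and we put
$$\mathcal X_k^+=\{a,b\},\qquad\mathcal X_k^-=\{\bar a,\bar b\},\qquad\mathcal Z_{-1}=\{\bar a,b\}.$$
Finally, there are disjoint sets $\mathcal Z_0,\dots,\mathcal Z_p$ of further long tails, with $|\mathcal Z_i|=2$ for $i<p$ and $|\mathcal Z_p|=q$. Note that
$$\sum_{i=0}^p|\mathcal Z_i|2^i=\Sigma,\qquad\sum_{i=0}^p|\mathcal Z_i|(-2)^i=R.$$

**Bridges.** Each bridge $j$ is labeled by a set of tails $P_j$, and is either a *check* or a *coupling*. There is one check for each of the following sets:
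$$\emptyset,\qquad\{a,\bar a\},\qquad\{b,\bar b\},\qquad\mathcal X_i^+\cup\mathcal X_i^-\ \ (0\le i<k),\qquad\{z\}\cup\mathcal Z_{i-1}\ \ (0\le i\le p,\ z\in\mathcal Z_i).$$
One further check, denoted $\star$, has $P_\star=\mathcal X_k^+$. We also put $P'=\mathcal X_k^-\cup\mathcal X_0^-$. For $1\le i\le k$ there are two couplings $(i,\pm)$, labeled by $\mathcal X_i^\pm\cup\mathcal X_{i-1}^\mp$.

**Main ports.** The *front ports* are the following.

- For each bridge $j$, a port $o_j$ attached to $j$ and to the tails in $P_j$.
- For each check $j$, a port $c_j$ attached to $j$.
- Two ports $g_1,g_2$, each attached to all checks.

A further port $o'$ is attached to the tails in $P'$. We join $o'$ to $o_\star$ and call these two *partners*. No other ports are adjacent to each other.

**Teams.** Divide the ports $o_j$ into *teams*, so that the sets $P_j$ within a team are disjoint. For this purpose, use $P_\star\cup P'$ in place of $P_\star$. Each of these sets has at most 5 elements, and each tail lies in at most $q+5$ of them. Greedy coloring therefore needs only $O_q(1)$ teams. Add two special teams, $\{g_1,g_2\}$ and $\{g_2\}\cup\{c_j:j\text{ a check}\}$.

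**Links and auxiliary ports.** A *target* is a tail or a coupling. For a tail $i$, put $P_i=\{i\}$. For each team and each target $i$, do the following.

1. Create two links $y,y'$. Attach to both every member of the team that is not attached to $i$.
2. If $i$ is a coupling, attach $o_i$ to $y'$.
3. For each $z\in P_i$, create a *pair port* attached to $y'$ and $z$.

Next create *reader ports* for the tails. One is attached to all tails, and for each tail there is one attached to all the other tails. Create reader ports for the links in the same way.

**Weights.** Each relay has weight $W$. For $0\le i\le p$, the last vertex of each tail in $\mathcal Z_i$ has weight $\omega2^i$. On both rays of the couplings $(k,\pm)$, the second-to-last vertex has weight $w'=\lceil\sqrt m\,\rceil$. All other weights are 1. A side has $O_q(k+p)$ stems and ports, so the total weight is as claimed.

**Symmetry and distances.** Every permutation of the sides is an automorphism. So is the map $\sigma$ that exchanges the two relays, the two paths from each hub, and the two rays of each bridge.

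The *front vertices* are the hubs and the front ports, and $\sigma$ fixes them. Let $Y_\alpha$ consist of $\alpha$, the $\alpha$-rays, and the interiors of the paths from $\alpha$ to the hubs. Then $\partial Y_\alpha$ is the set of front vertices. Hubs are at distance $L$ from both relays, and ports are at distance $L+1$. A vertex $v\notin Y_\alpha$ on the side with hub $h$ has $d(\alpha,v)=L+d(h,v)$. Every vertex of a side is within distance $L$ of its hub or is adjacent to a relay. It follows that the diameter is at most $4L$.

**Notation.** Fix a side and put $H_t=B(h,t)$. *Layer* $t$ of a stem $i$, written $i[t]$, is the set of its vertices at distance $t$ from $h$. Roots and heads lie in layer 2. For a set of stems $\mathcal S$, put $\mathcal S[t]=\bigcup_{i\in\mathcal S}i[t]$.

Let $\mathcal A(v)$ be the set of stems attached to a port $v$. Let $\mathcal A^+(v)$ also include those attached to its partner, if it has one. For a root or head $x$, let $\mathcal E(x)$ and $\mathcal E^+(x)$ be the unions of $\mathcal A(v)$ and $\mathcal A^+(v)$ over the ports $v\sim x$. Then
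$$B(v,t)=H_{t-1}\cup\mathcal A^+(v)[t]\cup\mathcal A(v)[t+1]\cup\{v\text{ and its partner}\}\qquad(1\le t\le L),\tag{5}$$
$$B(x,t)=H_{t-2}\cup\mathcal E^+(x)[t-1]\cup\mathcal E(x)[t]\cup O_x(t)\qquad(2\le t\le L).\tag{6}$$
Here $O_x(t)$ consists of the ports adjacent to $x$ and their partners. If $x$ is a head, it also contains the vertices within $t$ steps along its ray, including the relay at the end of a bridge when $t=L$.

We will repeatedly use *peeling*. Since $\mathcal S[1]=\emptyset$, a vertex that knows $\mathcal S[\rho-1]+\mathcal S[\rho]$ for all $2\le\rho\le t$ knows each $\mathcal S[\rho]$ with $\rho\le t$.

### C.2 The first phase

**Lemma C.1.** The hub, the ports, the roots and the heads are exact at all times $t\le L$.

*Proof.* Let $2\le t\le L$ and assume the claim at all earlier times. By (F1), we must show that each of these vertices knows its ball of radius $t$.

*A port $v$.* It knows $H_\rho$ for $\rho\le t-1$. Let $x$ be a head of a stem attached to $v$, and let $x_0$ be the root of that stem. The vector $B(x,\rho)-B(x_0,\rho)$ consists of layers $\rho+1$ and $\rho+2$ of the ray of $x$, minus $x_0$ when $\rho=1$. So $v$ knows every vertex of its stems up to layer $t+1$.

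If $v$ has a partner $v'$, then $\mathcal A(v)\cap\mathcal A(v')=\emptyset$. Subtracting known vectors from the balls (5) of $v'$ and peeling gives $\mathcal A(v')[t]$. Thus $v$ knows $B(v,t)$.

*The hub.* By taking differences of the reader ports' balls and peeling, the hub learns the layers up to $t$ of each tail and each link. From $o_j$ it then learns those of each coupling $j$. From $g_1$ it learns those of the union of the checks. Lemma A.2 supplies the vertices on the two paths to the relays. Thus it knows $H_t$.

*A root or head $x$ of a stem $i$.* The vertex $x$ knows each adjacent port. By Lemma A.2, it also knows each vertex within $t$ steps along its own ray. Delete the adjacent ports from all the sets below. It remains to show that $x$ knows the union of the sets $B_v=B(v,t-1)$ over the ports $v\sim x$. This is immediate if $i$ is a coupling, since there is only one such port.

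Each $B_v$ contains $K=H_{t-2}\cup i[t-1]\cup i[t]$. In each remaining case we show that $x$ knows $K$. We also name a set $\mathcal K$ of other stems whose layers up to $t$ are each known to $x$. Then $x$ knows the *remainders*
$$B_v\setminus\big(K\cup\mathcal K[t-1]\cup\mathcal K[t]\big).$$
We check that any two remainders are nested or disjoint. Their union is then the sum of the distinct maximal ones, which finishes the proof.

- **Stem $i$ is a check.** Take $\mathcal K=\emptyset$. The links attached to $g_2$ are the disjoint union of those attached to $g_1$ and to $c_i$. Hence $K=B_{c_i}+B_{g_1}-B_{g_2}$. The remainders of $c_i$ and $g_1$ are disjoint and lie inside that of $g_2$. The remainder of $o_i$ is disjoint from that of $g_2$.
- **Stem $i$ is a tail.** Let $\mathcal K$ consist of the other tails and the links that share a pair port with $i$. The reader ports give the other tails and then $K$. The pair ports give the links. The remainder of a port $o_j$ lies within bridge $j$ and the links of its own team. The remainder of $o'$ lies within $o_\star$, bridge $\star$ and the links of the team of $o_\star$. The teams involved are distinct, so these remainders are disjoint. All other remainders are empty.
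- **Stem $i$ is a link.** Let $\mathcal K$ consist of the other links and the tails that share a pair port with $i$. These and $K$ are known as in the previous case. Members of an ordinary team have disjoint remainders, because their bridges and tails are disjoint. In a special team, each remainder comes from one check or from all checks. A port attached in step 2 has only its own coupling left in its remainder. All other remainders are empty. ∎

**Lemma C.2.** At time $L+1$, every front vertex knows $\alpha$, $\beta$, and $i[t]$ for each target $i$ on its side and each $t\le L$.

*Proof.* For the hub this was shown above. Let $v$ be a front port. It is attached to some bridge. Comparing heads with roots as above, now up to radius $L$, gives both relays and all layers of the stems attached to $v$.

Let $i$ be a target not attached to $v$. Then $v$ is adjacent to both links $y,y'$ created for $i$ and a team containing $v$. By (6), the vector $B(y',t)-B(y,t)$ equals $i[t]$ plus terms of the following kinds:

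- layers $t-1$ of stems in $\{i\}\cup P_i$;
- if $i$ is a coupling, layers $t$ of tails in $P_i$;
- if $t=2$, the difference between the neighborhoods of $y'$ and $y$, which $v$ knows from their balls of radius 0 and 1.

Induction on $t$ gives the claim, first for tails and then for couplings. ∎

**Lemma C.3.** The relay $\alpha$ is exact at all times $t<2L$. At time $2L$ it knows each vertex of $Y_\alpha$, and on each side it knows the following vectors:

1. $H_t$ for $t\le L$;
2. for $3\le t\le L$, layer $t$ of the union of the checks, and $P_j[t]$ for each check $j\ne\star$;
3. for $3\le t\le L$, the vector $j[t]+P_j[t]$ for each coupling $j$;
4. for $4\le t\le L$, the vector $P_\star[t]+(P_\star\cup P')[t-1]$.

*Proof.* Wires of length $L$ join $\alpha$ to each hub and to the head of each $\alpha$-ray. By Lemma A.2, $\alpha$ knows each vertex $v$ of these wires at time $d(\alpha,v)$.

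We apply Lemma A.4 to these wires with $x_0=\alpha$ and $t_1=L$. For $z_0$, take the last vertex of a long tail on another side. It is at distance $2L$ from $\alpha$ and $3L$ from $x_L$. For $z_1$, take $\beta$ if $x_L$ is a hub. Otherwise take the layer-$L$ vertex on the $\beta$-ray of the same bridge.

Suppose that $t\le2L$ and that $\alpha$ is exact before time $t$. Then at time $t$ it knows the balls of radius at most $t-L$ around all these hubs and heads. For $t<2L$, the set $B(\alpha,t)\setminus Y_\alpha$ is the disjoint union over the sides of $H_{t-L}\setminus Y_\alpha$, which is empty if $t<L$. So $\alpha$ is exact at time $t$. Induction proves the first claim and item 1.

Now let $x$ be the head of the $\alpha$-ray of a bridge $j\ne\star$. Subtracting known vectors from (6) and peeling gives $\mathcal E(x)[t]$ for $2\le t\le L$. Links have no layers beyond the second. So for $t\ge3$ and a coupling $j$, this is the vector in item 3. For a check $j$, it is $P_j[t]$ plus layer $t$ of the union of the checks. The check labeled $\emptyset$ gives the latter alone, which proves item 2. Applying (6) to the bridge $\star$ with $t\ge4$ gives item 4. ∎

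### C.3 Test vectors

Let $s=(L-3)k$. Given $x=(x_0,\dots,x_s)$, define
$$x_{i,t}=x_{(L-1-t)k+i}\quad(0\le i\le k,\ 3\le t<L),\qquad x_{k,L}=x_0,\qquad x_{i,L}=0\quad(i<k).$$
Thus $x_{k,t}=x_{0,t-1}$ for $4\le t\le L$.

Assume $x_s=0$. On side $\ell$ we define two vectors by their masses, with $3\le t\le L$ and all unspecified masses equal to zero.

- The vector $\tau_\ell(x)$ has mass $\pm x_{i,t}$ on $\mathcal X_i^\pm[t]$, divided equally among the vertices of that set. For $0\le i\le p$, it has mass $(-2)^ix_0$ on the last vertex of each tail in $\mathcal Z_i$.
- The vector $\xi_\ell(x)$ has mass $\mp(x_{i,t}-x_{i-1,t})$ on the layer-$t$ vertex of the $\beta$-ray of coupling $(i,\pm)$.

Put
$$\phi(x)=\sum_{\ell=1}^m\big(\tau_\ell(x)+\xi_\ell(x)\big)-\frac{Rx_0}W\,\beta,\qquad\chi_\ell(x)=\tau_\ell(x)+\frac{\xi_\ell(x)+\sigma\xi_\ell(x)}2 .$$

The vector $\xi_\ell$ has total mass zero in every layer. The vector $\tau_\ell$ has total mass zero in each layer below $L$, and total mass $Rx_0$ in layer $L$. Therefore
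$$\langle\mathbf 1,\phi(x)\rangle=(m-1)Rx_0,\qquad\langle\mathbf 1,\chi_\ell(x)\rangle=Rx_0.\tag{7}$$

**Lemma C.4.** Suppose $\langle u_\alpha(t),\chi_\ell(x)\rangle=0$ for all $\ell$ and all $t<T$. Then $\langle u_\alpha(t),\phi(x)\rangle=0$ for all $t<T+2L$. The hypothesis always holds for $T=2L$.

*Proof.* The vector $\phi=\phi(x)$ vanishes on $Y_\alpha$. By (F4), it suffices to show that $\langle u_v(t),\phi\rangle=0$ for every front vertex $v$ and every $t<T+L$. We may assume that $v$ is on side 1.

First let $t\le L$, so that $u_v(t)=B(v,t)$. The vector $\phi$ has mass zero on $H_\rho$ for $\rho<L$. It also has mass zero on $H_L$, because $\beta\in H_L$ cancels the last layer. This deals with the hub.

For a front port $v\ne o_\star$, the definitions give mass zero on $\mathcal A(v)[\rho]$ for every $\rho$. For $v=o_\star$ and $3\le t<L$, the mass on $\mathcal A^+(v)[t]\cup\mathcal A(v)[t+1]$ is $x_{k,t+1}-x_{0,t}=0$. For $t=2$ it is $x_s=0$, and for $t=L$ it is $-x_{0,L}=0$. Balls of radius at most 1 miss the support of $\phi$. By (5), this proves the claim for $t\le L$.

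Now let $t\ge L+1$. By (F3), $u_v(t)$ is invariant under $\sigma$, so we may replace $\phi$ by
$$\frac{\phi+\sigma\phi}2=\Big[\chi_1-\frac{Rx_0}{2W}(\alpha+\beta)\Big]+\sum_{\ell\ge2}\chi_\ell .$$
By Lemma C.2, $v$ knows the bracketed vector. That vector has total mass zero, so it is orthogonal to $u_v(t)$ by (F2).

By (F4), $u_v(t)$ is a vector supported on side 1 plus a combination of the vectors $u_\alpha(t')$ and $u_\beta(t')=\sigma u_\alpha(t')$ with $t'\le t-L<T$. Since $\sigma\chi_\ell=\chi_\ell$, all of these are orthogonal to $\chi_\ell$ for $\ell\ge2$. This proves the first assertion.

For the second, let $t<2L$. Then $u_\alpha(t)=B(\alpha,t)$. This ball meets the tails in whole layers, all below layer $L$. It also meets the $\alpha$-rays of the couplings in whole layers, and likewise their $\beta$-rays. Hence $\chi_\ell$ has mass zero on it. ∎

We now define matrices indexed by $0,\dots,s$. Let $E$ have a single nonzero entry, $E_{00}=1$. Let $A$ be diagonal, with $A_{00}=4+\Sigma/\omega$. For $\nu\ge1$, let $A_{\nu\nu}=3$ if $k$ divides $\nu$ and $A_{\nu\nu}=2$ otherwise. Define $Q$ by
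$$x^\top Qy=2\sum_{\nu=1}^s(x_\nu-x_{\nu-1})(y_\nu-y_{\nu-1})+\frac{2x_0y_0}{w'},$$
and put
$$M_1=m(A+Q)+\frac{R^2}WE,\qquad M_2=(m-1)\Big(A+\frac Q2\Big).$$

**Lemma C.5.** Suppose $x_s=x'_s=0$, $x_0=x'_0$ and $M_2x=M_1x'$. Then for all $\ell$ and all $t\ge2L$,
$$(m-1)\langle u_\alpha(t),\chi_\ell(x)\rangle=\langle u_\alpha(t),\phi(x')\rangle.$$

*Proof.* The residual $r=r_\alpha(t)$ is the same on every side by (F3). It is orthogonal to all the vectors in Lemma C.3, and in particular it vanishes on $Y_\alpha$.

By items 2 and 4, there is a sequence $y=(y_0,\dots,y_s)$ such that $r$ has mass $\pm y_{i,\rho}$ on $\mathcal X_i^\pm[\rho]$ for $3\le\rho\le L$. Since $b$ and $\bar b$ are short, the mass on $\mathcal Z_{-1}[L]$ is $-y_0$. Item 2 then gives mass $(-2)^iy_0$ on the last vertex of each tail in $\mathcal Z_i$.

By item 3, the mass on the layer-$\rho$ vertex of the $\beta$-ray of $(i,\pm)$ is $\mp(y_{i,\rho}-y_{i-1,\rho})$. Finally, $r$ has mass zero on $H_L\setminus H_{L-1}$ and on layer $L$ of the union of the checks. So its mass on $\beta$ is $-Ry_0$.

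The inner product of two vectors is the sum, over all vertices, of the product of their masses divided by the weight. Therefore
$$\langle r,\tau_\ell(x)\rangle=x^\top Ay,\qquad\langle r,\xi_\ell(x)\rangle=x^\top Qy,\qquad\langle r,\sigma\xi_\ell(x)\rangle=0,$$
and similarly for $x'$. It follows that
$$(m-1)\langle r,\chi_\ell(x)\rangle=y^\top M_2x=y^\top M_1x'=\langle r,\phi(x')\rangle.$$
Combining this with (7) proves the lemma. ∎

### C.4 Proof of Proposition 5.4

Suppose we have sequences $x^{(0)},\dots,x^{(J)}$ with
$$x^{(j)}_0=1,\qquad x^{(j)}_s=0,\qquad M_2x^{(j)}=M_1x^{(j+1)}\quad(j<J).\tag{8}$$
We claim that $\langle u_\alpha(t),\phi(x^{(j)})\rangle=0$ for all $t<2L(J-j+2)$. For $j=J$, this is Lemma C.4 with $T=2L$. If the claim holds for $j+1$, then Lemma C.5 extends the hypothesis of Lemma C.4 for $x^{(j)}$ to $T=2L(J-j+1)$. This gives the claim for $j$.

By (7), we get $\langle r_\alpha(t),\phi(x^{(0)})\rangle=(m-1)R$ for $t<2L(J+2)$. The calculation in Lemma C.5 also shows that $\|\phi(x)\|^2=x^\top M_1x$. Every vertex is within distance $2L+1$ of $\alpha$. So (F2) and the Cauchy–Schwarz inequality give
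$$\|r_v(t)\|^2\ge\frac{(m-1)^2R^2}{(x^{(0)})^\top M_1x^{(0)}}\qquad\text{for all }v\text{ and all }t\le2LJ.\tag{9}$$
It remains to solve (8) with a small denominator.

**A tridiagonal matrix.** Let
$$\Delta=\frac{2m}{m-1}M_2-M_1=mA-\frac{R^2}WE,\qquad U=\Delta^{-1}M_1,\qquad\mu=\frac{m-1}{m+1}.$$
Since $|R|\le\Sigma$, we have $R^2/W\le\Sigma/\omega\le A_{00}$. Thus $\Delta$ is diagonal and $\Delta\succeq mA/2$. Also $Q\preceq10I\preceq5A$, so $M_1\preceq7mA$.

It follows that $U$ is tridiagonal, is self-adjoint for the inner product defined by $M_1$, and has spectrum in $(0,14]$. Direct substitution gives
$$M_2=\frac{m-1}{2m}M_1(I+U^{-1}),\qquad U-\mu I=\frac{2m}{m+1}\Delta^{-1}(M_1-M_2).\tag{10}$$

**A truncated eigenvector.** Let $\psi_0=1$, and let $\psi_\nu=0$ for $\nu>42J$. Choose the other entries so that $(M_1-M_2)\psi$ vanishes in rows $0,\dots,42J-1$. Since $M_1-M_2=A+\frac{m+1}2Q+\frac{R^2}WE$, these conditions read
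$$\psi_1-\psi_0=\frac{A_{00}+R^2/W}{m+1}+\frac1{w'},\qquad\psi_{\nu+1}-\psi_\nu=\psi_\nu-\psi_{\nu-1}+\frac{A_{\nu\nu}}{m+1}\psi_\nu .$$

Put $\eta=6/\sqrt m$. The assumption $\Sigma/\omega\le\sqrt m$ gives $0\le\psi_1-\psi_0\le\eta$. If $0\le\psi_\nu-\psi_{\nu-1}\le\eta\psi_{\nu-1}$ and $\nu<42J$, then
$$0\le\psi_{\nu+1}-\psi_\nu\le\Big(\frac\eta{1+\eta}+\frac3m\Big)\psi_\nu\le\eta\psi_\nu .$$
Hence $0\le\psi_\nu\le e^{\eta\nu}$ for all $\nu$, and
$$\psi^\top M_1\psi\le(m+1)\frac\Sigma\omega+14m\sum_\nu\psi_\nu^2\le(m+1)\frac\Sigma\omega+600\,m(J+1)e^{504J/\sqrt m}.\tag{11}$$

**The sequences.** Let $g(z)=z\big(1-\frac{z-1}{41}\big)^{41}$. Then $g(1)=1$, and $0\le g(z)\le ze^{1-z}\le1$ on $[0,42]$. For $0\le j\le J$, define
$$\pi_j(z)=\Big(\frac{m-1}{2m}\Big(1+\frac1z\Big)\Big)^jg(z/\mu)^J,\qquad x^{(j)}=\pi_j(U)\psi .$$
Because $g(0)=0$, each $\pi_j$ is a polynomial of degree $42J$, and $\pi_j(\mu)=1$.

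We now check (8). The first identity in (10) gives $M_2x^{(j)}=M_1x^{(j+1)}$. By the second, $(U-\mu I)\psi$ vanishes in rows $0,\dots,42J-1$. Since $U$ is tridiagonal, it follows that $(U^i\psi)_0=\mu^i$ for $i\le42J$. Thus $x_0^{(j)}=\pi_j(\mu)=1$. Also, $x^{(j)}$ is supported on indices at most $84J<s$.

Finally, $\mu\ge1/3$, so the spectrum of $U/\mu$ lies in $(0,42]$. Therefore $(x^{(0)})^\top M_1x^{(0)}\le\psi^\top M_1\psi$. Now (9) and (11) give (3). ∎

### C.5 Proof of Theorem 5.1

Let $\delta\in(0,1)$ be a small constant, to be chosen in terms of $\kappa$. Put $q=\lceil1/\delta\rceil$ and $\Gamma=\max\{1,40C_q/\delta\}$, and set
$$\lambda=\max\{N^{1/3},D\log N\},\qquad m=\Big\lfloor\frac N{16\Gamma\lambda}\Big\rfloor .$$
The minimum in the theorem equals $D\sqrt{N/\lambda}$.

Suppose first that $m<10^{10}/\delta^2$. Then this minimum is $O_\kappa(D)$. Moreover $D=\Omega_\kappa(N/\log N)$ for large $N$, so $D\ge2\kappa$. On a path with $D$ vertices, (F1) gives $\|u_v(t)\|^2\le2t+1\le D/\kappa$ for all $t\le D/(4\kappa)$. This proves the theorem in this case.

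Otherwise take
$$L=\lfloor D/4\rfloor,\qquad k=\lceil N^{1/3}/L\rceil,\qquad\omega=\big\lceil(\Gamma\lambda/\sqrt m)^{1/2}\big\rceil,\qquad J=\lfloor\delta\sqrt m/10^5\rfloor\ge1.$$
Let $p$ be the largest even integer for which $\Sigma\le\omega\sqrt m$. We have $p\ge0$ because $q\le\sqrt m$. Increasing $p$ by 2 multiplies $\Sigma$ by at most 10. Using $\sqrt m\le N^{1/3}\le\lambda$, we get
$$\sqrt m/10\le\Sigma/\omega\le\sqrt m,\qquad\Gamma\lambda/10\le W\le4\Gamma\lambda .$$

In particular $p\le\log_2N$, and so $(k+p)L+\sqrt m\le4\lambda$. The graph of Proposition 5.4 therefore has
$$n\le(m+2+\delta m)W\le4mW\le N .$$

We also have $84J<kL/4\le(L-3)k$ and $600(J+1)e^{504J/\sqrt m}\le\delta\Sigma/\omega$. Since $W\Sigma/\omega=\Sigma^2$ and $R/\Sigma\ge(q-1)/(q+2)$, the bound (3) gives
$$\frac{\|r_v(t)\|^2}n\ge\frac{(m-1)^2}{(m+2+\delta m)^2}\Big(\frac{q-1}{q+2}\Big)^2\qquad\text{for all }v\text{ and all }t\le2LJ .$$
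For small enough $\delta$, the right side is at least $1-1/\kappa$. By (2), every variance is then at least $\kappa/n$. Finally, $2LJ=\Omega_\kappa(D\sqrt{N/\lambda})$. ∎

### C.6 Proof of Theorem 5.2

Take $p=0$ and $q=\omega=1$, so that $\Sigma=R=W=1$. Proposition 5.4 then gives $n\le C_0m(kL+\sqrt m)$ for an absolute constant $C_0$. Put $\delta=\min\{1/4,1/(9C_0)\}$ and
$$\lambda=\min\big\{N,\max\{D,(N\Lambda^2)^{1/3}\}\big\},\qquad\zeta=\min\big\{\lambda,\Lambda\sqrt{N/\lambda}\big\}.$$
Checking the three possible values of $\lambda$ shows that the minimum in the theorem equals $D\zeta$. Choose
$$m=\lceil2N/\lambda\rceil,\qquad L=\max\{4,\lfloor\delta D\rfloor\},\qquad k=\lceil\delta\lambda/L\rceil,\qquad J=\lfloor\delta\zeta/400\rfloor .$$

Since $\Lambda\ge5\log N$, we have $\zeta\to\infty$ and $m/\lambda^2\le3/\min\{N,\Lambda\}^2\to0$ as $N\to\infty$. For large $N$ this gives $kL+\sqrt m\le3\delta\lambda$, and hence $n\le N$. The diameter is at most $4L\le D$.

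Moreover, $84J<\delta\lambda/4\le(L-3)k$ and $504J/\sqrt m\le\Lambda/2$. For $t\le2LJ$ and large $N$, the bound (3) yields
$$\frac{\|r_v(t)\|^2}n\ge\frac{(m-1)^2\sqrt\varepsilon}{602\,m(J+1)\,n}\ge\frac{\sqrt\varepsilon}{1204N^2}>\varepsilon ,$$
where the last step uses $\varepsilon\le N^{-5}$. By (2), the variance exceeds $(1+\varepsilon)/n$. Therefore $T_\varepsilon(N,D)>2LJ=\Omega(D\zeta)$. ∎
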